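# A Short Proof of the Convergence Rate of the DAB-PFA Estimator under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conservative null p-values and unknown dependence both complicate the estimation of the false discovery proportion (FDP) in one-sided multiple testing. Cho, Kim, Lim, Choi, Park and Jang introduced the DAB-PFA estimator for this problem, and their main theorem gives its convergence rate. We prove that theorem from one deterministic inequality and Markov's inequality. The conditions of the theorem confine every retained summand to a compact rectangle, on which it is Lipschitz whatever the bounding parameter. The proof needs fewer assumptions, removes a polynomial factor from the rate, and is uniform in the rejection threshold. We also give a short, separate proof of the accompanying oracle approximation of the FDP.

*Key words and phrases:* Conservative null, Discarding adaptively with bounding (DAB), False discovery proportion, One-sided hypothesis, Principal factor approximation (PFA)

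## 1. Introduction

### 1.1 Multiple testing of one-sided hypotheses

When test statistics are strongly correlated, the realized FDP can be far from its mean. Fan et al. (2012) estimated it by conditioning on the principal factors of a known covariance matrix, and Fan and Han (2017) allowed that matrix to be estimated. Both papers concern two-sided tests. One-sided tests have conservative null p-values, and Zhao et al. (2019) and Tian and Ramdas (2019) recovered power by discarding the large ones. Cho et al. (preprint) combined discarding with the factor approach. Our purpose is to simplify the analysis of their estimator.

Let $\mathbf Z\sim N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a correlation matrix. The hypothesis $\mu_j\le0$ is rejected when $P_j=\Phi(-Z_j)\le t$. Write $\mathcal H_0=\{j:\mu_j\le0\}$, $p_0=|\mathcal H_0|$, $z_t=\Phi^{-1}(t)$, and
$$R(t)=\#\{j:P_j\le t\},\qquad V(t)=\#\{j\in\mathcal H_0:P_j\le t\},\qquad \mathrm{FDP}(t)=\frac{V(t)}{R(t)\vee1}.$$
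The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\phi$ the standard normal density. A statement "$X=O_p(r)$ on $\mathcal E$" means $XI(\mathcal E)=O_p(r)$.

### 1.2 Principal factors

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\boldsymbol\Sigma$, with orthonormal eigenvectors $\boldsymbol\gamma_k$. For $K<p$ with $\lambda_K>0$, set $\mathbf B=(\sqrt{\lambda_1}\boldsymbol\gamma_1,\dots,\sqrt{\lambda_K}\boldsymbol\gamma_K)$ and $\boldsymbol\Sigma_u=\sum_{k>K}\lambda_k\boldsymbol\gamma_k\boldsymbol\gamma_k^\top$. Then
$$\mathbf Z=\boldsymbol\mu+\boldsymbol\eta+\mathbf u,\qquad \boldsymbol\eta=\mathbf B\mathbf W,$$
with independent $\mathbf W\sim N_K(\mathbf 0,\mathbf I_K)$ and $\mathbf u\sim N_p(\mathbf 0,\boldsymbol\Sigma_u)$. Put
$$s_j=\sum_{k\le K}\lambda_k\gamma_{jk}^2,\qquad a_j=(1-s_j)^{-1/2},\qquad \boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_K),\qquad \boldsymbol\Pi=\boldsymbol\Gamma\boldsymbol\Gamma^\top.$$
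Thus $s_j$ is the squared norm of row $j$ of $\mathbf B$. Hats denote the same quantities computed from a symmetric estimator $\widehat{\boldsymbol\Sigma}$ with $\widehat\lambda_K>0$. The least squares estimate of $\boldsymbol\eta$ is
$$\widehat{\boldsymbol\eta}=\widehat{\mathbf B}(\widehat{\mathbf B}^\top\widehat{\mathbf B})^{-1}\widehat{\mathbf B}^\top\mathbf Z=\widehat{\boldsymbol\Pi}\mathbf Z. \tag{1.1}$$

### 1.3 The DAB-PFA estimator

Fix $0<\lambda<\tau<1$ and let $I_j=I(\lambda<P_j\le\tau)$. For $0\le s<1$, $y\in\mathbb R$ and $\epsilon\ge0$, define
$$\psi_t(s,y)=\Phi\Big(\frac{z_t+y}{\sqrt{1-s}}\Big),\qquad D=\psi_\tau-\psi_\lambda,\qquad f_{t,\epsilon}=\frac{\psi_t}{D\vee\epsilon}.$$
The oracle count, the conservative surrogate and the estimator of Cho et al. are, respectively,
$$V^{\rm DAB}_{\rm orc}(t)=\sum_{j\in\mathcal H_0}f_{t,\epsilon}(s_j,\mu_j+\eta_j)I_j,$$
$$V^{\rm DAB}_{\rm U}(t)=\sum_{j=1}^pf_{t,\epsilon}(s_j,\eta_j)I_j,\qquad \widehat V^{\rm DAB}(t)=\sum_{j=1}^pf_{t,\epsilon}(\widehat s_j,\widehat\eta_j)I_j.$$
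Division by $R(t)\vee1$ gives $\mathrm{FDP}^{\rm DAB}_{\rm orc}$, $\mathrm{FDP}^{\rm DAB}_{\rm U}$ and $\widehat{\mathrm{FDP}}^{\rm DAB}$. The oracle count with $\epsilon=0$ is denoted by $V^{\rm DA}_{\rm orc}$.

We keep their numbering of the conditions. The constants satisfy $C_a>1$, $\theta\ge0$ and $C_\eta,c,\delta,\alpha,\nu_1,\nu_2>0$.

- (C1) $p^{-1}\|\boldsymbol\Sigma_u\|_F=O(p^{-\delta})$.
- (C2) $a_j\le C_a$, that is, $s_j\le1-C_a^{-2}$, for all $j$.
- (C2)′ $a_j\le C_a$ and $\widehat a_j\le C_a$ for all $j$.
- (C3) $\epsilon=O(p^{-\alpha})$.
- (C4) $|\eta_j|,|\widehat\eta_j|,|\widetilde\eta_j|\le C_\eta$ whenever $I_j=1$, where $\widetilde{\boldsymbol\eta}=\mathbf B(\mathbf B^\top\mathbf B)^{-1}\mathbf B^\top\mathbf Z$.
- (C5) $\Delta_\gamma:=\max_{k\le K}\|\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|=O_p(p^{-\nu_1})$.
- (C6) $\Delta_\lambda:=\sum_{k\le K}|\widehat\lambda_k-\lambda_k|=O_p(p^{1-\nu_2})$.
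- (C7) $R(t)>cp^{1-\theta}$.

The main result of Cho et al., their Theorem 3, is that on an event where (C2)′ and (C3)–(C7) hold,
$$|\widehat{\mathrm{FDP}}^{\rm DAB}(t)-\mathrm{FDP}^{\rm DAB}_{\rm U}(t)|=O_p\big\{p^{\alpha+\theta}(Kp^{-\nu_1}+p^{-\nu_2}+p^{-1/2}\|\boldsymbol\mu\|)\big\}. \tag{1.2}$$

### 1.4 Earlier arguments and structure of this paper

The closest earlier argument is that of Fan and Han (2017) for two-sided tests. It passes through a third, infeasible FDP estimator built from $\widetilde{\boldsymbol\eta}$, and treats the resulting errors by separate mean value expansions. Cho et al. follow that framework and must also handle a random denominator. They control it through $\epsilon$, which produces the factor $p^\alpha$ in (1.2). This account of their approach rests on their main text; we have not made a line-by-line comparison with their supplementary proofs.

Both devices can be dropped. Conditions (C2)′ and (C4) already keep the denominator away from zero, so the whole summand is one Lipschitz function. There is no need to track $\epsilon$ or to ask which denominators are truncated. In addition, $\boldsymbol\eta=\boldsymbol\Pi(\mathbf Z-\boldsymbol\mu)$ can be compared directly with (1.1). We retain two elementary ideas of Fan and Han (2017): viewing the fitted factor term as a projection, and the estimate (S1.2) for the row norms.

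The results are as follows.

**Proposition 1** gives the oracle approximation corresponding to Theorem 2 of Cho et al. It is not used in the other two results.

**Theorem 1** is the main result. It gives (1.2) without the factor $p^\alpha$ and with $\sqrt K$ in place of $K$.

**Theorem 2** expresses the rate through $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|$ and implies Theorem 4 of Cho et al.

Section 2 states these results and Section 3 discusses their scope. Complete proofs are in Section S1, beginning with the main theorem.

## 2. Approximation of the false discovery proportion

### 2.1 Discarding and bounding under known dependence

We first compare the oracle count with the number of false rejections.

**Proposition 1.** *Fix $t\in(0,1)$ and $0<\beta<C_a^{-2}$. Under (C2) and (C3),*
$$p_0^{-1}|V^{\rm DAB}_{\rm orc}(t)-V^{\rm DA}_{\rm orc}(t)|=O_p(p^{-\alpha\beta}). \tag{2.1}$$
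*If (C1) also holds for a fixed $K$, then*
$$p^{-1}|V^{\rm DAB}_{\rm orc}(t)-V(t)|=O_p(p^{-\delta/2}+p^{-\alpha\beta}), \tag{2.2}$$
*and on the event (C7),*
$$|\mathrm{FDP}^{\rm DAB}_{\rm orc}(t)-\mathrm{FDP}(t)|=O_p\{p^\theta(p^{-\delta/2}+p^{-\alpha\beta})\}. \tag{2.3}$$

**Remark 1.** Cho et al. state (2.2) with $p_0^{-1}$ in place of $p^{-1}$. The two forms agree when $p_0\asymp p$, but theirs can fail for small $p_0$. Take $\boldsymbol\Sigma=(\mathbf I_p+\mathbf 1\mathbf 1^\top)/2$, $K=1$, $t\le\lambda$, and a single true null with mean zero. Conditions (C1) and (C2) hold, yet with probability $t$ we have $V(t)=1$ and $V^{\rm DAB}_{\rm orc}(t)=0$. The conclusion (2.3) is the same as theirs.

### 2.2 Estimation under unknown dependence

Let (C4)′ be condition (C4) with the requirement on $\widetilde\eta_j$ deleted. In this subsection $K$ may depend on $p$, and $\widehat{\boldsymbol\Sigma}$ may depend on $\mathbf Z$ in any way.

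**Theorem 1.** *There is a constant $L$, depending only on $(C_a,C_\eta,\lambda,\tau)$, such that almost surely on the event where (C2)′ and (C4)′ hold,*
$$\sup_{0<t<1,\ \epsilon\ge0}|\widehat V^{\rm DAB}(t)-V^{\rm DAB}_{\rm U}(t)|\le L\Big\{\Delta_\lambda+2p\Delta_\gamma+2\sqrt{Kp}\,\Delta_\gamma\|\mathbf Z-\boldsymbol\mu\|+\sqrt p\,\|\boldsymbol\mu\|\Big\}. \tag{2.4}$$
*Consequently, on an event where (C5)–(C7) hold as well,*
$$|\widehat{\mathrm{FDP}}^{\rm DAB}(t)-\mathrm{FDP}^{\rm DAB}_{\rm U}(t)|=O_p\big\{p^{\theta}(\sqrt K\,p^{-\nu_1}+p^{-\nu_2}+p^{-1/2}\|\boldsymbol\mu\|)\big\}. \tag{2.5}$$

Since (C4) implies (C4)′, $\sqrt K\le K$ and $p^\alpha\ge1$, Theorem 1 contains (1.2) at full strength.

**Remark 2.** Because (2.4) is uniform, (2.5) also holds for data-dependent $t$ and $\epsilon$, provided that (C7) holds at the selected threshold. This matters because the testing procedure selects $t$ from the estimated FDP curve.

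An eigenvalue gap turns an operator norm bound into conditions (C5) and (C6).

**Theorem 2.** *Suppose that $\min_{k\le K}(\lambda_k-\lambda_{k+1})\ge d_p>0$. On an event where (C2)′, (C4)′ and (C7) hold and $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|=O_p(d_pp^{-\nu})$ for some $\nu>0$,*
$$|\widehat{\mathrm{FDP}}^{\rm DAB}(t)-\mathrm{FDP}^{\rm DAB}_{\rm U}(t)|=O_p\big\{p^\theta(\sqrt K\,p^{-\nu}+p^{-1/2}\|\boldsymbol\mu\|)\big\}.$$

## 3. Discussion

The convergence rate of the DAB-PFA estimator follows from a perturbation inequality. Its proof uses only the mean and covariance of $\mathbf Z$. Normality is needed for a different task, namely relating the oracle count to $V(t)$ in Proposition 1.

Under the stated conditions, the choice of $\epsilon$ involves no trade-off in the rates: decreasing it improves the bound (2.3) and leaves (2.5) unchanged. Bounding can still be useful in finite samples, since $L$ grows quickly with $C_a$ and $C_\eta$, and the event (C4)′ need not have probability close to one. Like (1.2), Theorem 1 makes no assertion outside its event.

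## S1 Proofs

### S1.1 Proof of Theorem 1

On the event in question, $(s_j,\eta_j)$ and $(\widehat s_j,\widehat\eta_j)$ lie in the rectangle
$$Q=[0,1-C_a^{-2}]\times[-C_\eta,C_\eta]$$
whenever $I_j=1$. The function $D$ is continuous and positive, so $\kappa=\min_QD\in(0,1)$.

With $a=(1-s)^{-1/2}$ and $x=a(z_t+y)$, the partial derivatives of $\psi_t$ are $a^2x\phi(x)/2$ and $a\phi(x)$. On $Q$, both are at most $C_a^2$ in absolute value, for every $t$. Hence, in the $\ell_1$ distance on $Q$, the numerator $\psi_t\in[0,1]$ is $C_a^2$-Lipschitz and the denominator $D\vee\epsilon\ge\kappa$ is $2C_a^2$-Lipschitz. Their ratio is Lipschitz with constant $L=3C_a^2/\kappa^2$. For all $t$ and $\epsilon$, therefore,
$$|\widehat V^{\rm DAB}(t)-V^{\rm DAB}_{\rm U}(t)|\le L\Big\{\sum_{j=1}^p|\widehat s_j-s_j|+\sqrt p\,\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|\Big\}. \tag{S1.1}$$

For the first term, the Cauchy–Schwarz inequality and $\sum_{k\le K}\lambda_k\le\operatorname{tr}\boldsymbol\Sigma=p$ give
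$$\sum_j|\widehat s_j-s_j|\le\sum_{k\le K}\Big\{|\widehat\lambda_k-\lambda_k|+\lambda_k\|\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|\,\|\widehat{\boldsymbol\gamma}_k+\boldsymbol\gamma_k\|\Big\}\le\Delta_\lambda+2p\Delta_\gamma. \tag{S1.2}$$

For the second, $\boldsymbol\Pi\mathbf B=\mathbf B$ and $\boldsymbol\Pi\boldsymbol\Sigma_u=\mathbf 0$, so $\boldsymbol\eta=\boldsymbol\Pi(\mathbf Z-\boldsymbol\mu)$ almost surely. The matrix $\widehat{\boldsymbol\Pi}-\boldsymbol\Pi=(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)\widehat{\boldsymbol\Gamma}^\top+\boldsymbol\Gamma(\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma)^\top$ has norm at most $2\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F\le2\sqrt K\Delta_\gamma$. By (1.1),
$$\|\widehat{\boldsymbol\eta}-\boldsymbol\eta\|=\|(\widehat{\boldsymbol\Pi}-\boldsymbol\Pi)(\mathbf Z-\boldsymbol\mu)+\widehat{\boldsymbol\Pi}\boldsymbol\mu\|\le2\sqrt K\Delta_\gamma\|\mathbf Z-\boldsymbol\mu\|+\|\boldsymbol\mu\|. \tag{S1.3}$$

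Inequalities (S1.1)–(S1.3) prove (2.4). Since $\mathbb E\|\mathbf Z-\boldsymbol\mu\|^2=p$, Markov's inequality gives $\|\mathbf Z-\boldsymbol\mu\|=O_p(\sqrt p)$. Inserting (C5) and (C6) and dividing by $R(t)>cp^{1-\theta}$ proves (2.5). ∎

### S1.2 Proof of Theorem 2

Put $r=\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|$. The estimator does not depend on the signs of the eigenvectors, so we may assume $\widehat{\boldsymbol\gamma}_k^\top\boldsymbol\gamma_k\ge0$. For symmetric matrices and this choice of sign, Weyl's inequality and the Davis–Kahan theorem in the form of Yu et al. (2015) state that
$$|\widehat\lambda_k-\lambda_k|\le r,\qquad\|\widehat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|\le\frac{2^{3/2}r}{\min(\lambda_{k-1}-\lambda_k,\ \lambda_k-\lambda_{k+1})},$$
where $\lambda_0=\infty$ and the denominator is assumed positive. Since $Kd_p\le\lambda_1\le p$, we obtain $\Delta_\gamma\le2^{3/2}r/d_p$ and $\Delta_\lambda\le Kr\le pr/d_p$. Theorem 1 now applies with $\nu_1=\nu_2=\nu$. ∎

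### S1.3 Proof of Proposition 1

For $j\in\mathcal H_0$, put $y_j=\mu_j+\eta_j$ and
$$N_j=\psi_t(s_j,y_j)=\Pr(P_j\le t\mid\mathbf W),\qquad D_j=D(s_j,y_j)=\mathbb E(I_j\mid\mathbf W).$$
Let $m=\max(|z_t|,|z_\lambda|,|z_\tau|)$ and $c_0=(z_\tau-z_\lambda)/\sqrt{2\pi}$. Since $a_j\ge1$,
$$D_j=\int_{z_\lambda}^{z_\tau}a_j\phi\{a_j(y_j+z)\}\,dz\ge c_0\exp\{-a_j^2(|y_j|+m)^2/2\}. \tag{S1.4}$$

*The effect of bounding.* The $j$-th term of $V^{\rm DA}_{\rm orc}-V^{\rm DAB}_{\rm orc}$ is nonnegative, and its mean is at most
$$\mathbb E\{N_jI(D_j<\epsilon)\}\le\epsilon^\beta\,\mathbb E\{D_j^{-\beta}I(P_j\le t)\}.$$
If $P_j\le t$, then $-z_t-u_j\le y_j\le\eta_j$, so $|y_j|\le m+\max(|\eta_j|,|u_j|)$. By (S1.4),
$$D_j^{-\beta}I(P_j\le t)\le c_0^{-\beta}\{g(\eta_j)+g(u_j)\},\qquad g(x)=\exp\{\beta C_a^2(|x|+2m)^2/2\}.$$
Both $\eta_j$ and $u_j$ are centered normal with variance at most one. Thus $\mathbb Eg(\eta_j)$ and $\mathbb Eg(u_j)$ are at most $\int g\phi$, which is finite because $\beta C_a^2<1$. It follows that $\mathbb E|V^{\rm DA}_{\rm orc}-V^{\rm DAB}_{\rm orc}|=O(p_0\epsilon^\beta)$, which proves (2.1).

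*The effect of discarding.* As in Fan et al. (2012) and Cho et al., we bound a variance conditional on $\mathbf W$. We use the inequality of Gebelein (1941): if $(X,Y)$ is bivariate normal with correlation $\rho$, then for square-integrable $F(X)$ and $G(Y)$,
$$|\operatorname{Cov}\{F(X),G(Y)\}|\le|\rho|\{\operatorname{Var}F(X)\operatorname{Var}G(Y)\}^{1/2}.$$
Related variance bounds for Gaussian empirical distributions appear in Azriel and Schwartzman (2015) and Delattre and Roquain (2016).

Write $V^{\rm DA}_{\rm orc}-V=\sum_{j\in\mathcal H_0}h_j$, where $h_j=N_jI_j/D_j-I(P_j\le t)$. Given $\mathbf W$, each $h_j$ is a centered function of $u_j$ with variance at most $1+N_j^2/D_j$.

If $y_j\le-6m$, the normal tail bound and (S1.4) give
$$N_j^2\le\exp\{-a_j^2(|y_j|-m)^2\}\le\exp\{-a_j^2(|y_j|+m)^2/2\}\le D_j/c_0.$$
Otherwise $-6m<y_j\le\eta_j\le\|\mathbf W\|$, and we use $N_j\le1$ with (S1.4). In both cases,
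$$\operatorname{Var}(h_j\mid\mathbf W)\le M:=1+c_0^{-1}\exp\{C_a^2(\|\mathbf W\|+7m)^2/2\}.$$
Here $M=O_p(1)$ because $K$ is fixed. The correlation of $u_i$ and $u_j$ is $a_ia_j(\boldsymbol\Sigma_u)_{ij}$, so Gebelein's inequality and (C1) yield
$$\mathbb E\{(V^{\rm DA}_{\rm orc}-V)^2\mid\mathbf W\}\le MC_a^2\sum_{i,j}|(\boldsymbol\Sigma_u)_{ij}|\le MC_a^2\,p\|\boldsymbol\Sigma_u\|_F=M\cdot O(p^{2-\delta}).$$
By the conditional Chebyshev inequality, $V^{\rm DA}_{\rm orc}-V=O_p(p^{1-\delta/2})$. Together with (2.1), this gives (2.2). Dividing by $R(t)$ and using (C7) gives (2.3). ∎
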